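# Convergence rates at all confidence levels for the CVaR model of the stochastic second-order cone complementarity problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the conditional value-at-risk (CVaR) model of the stochastic second-order cone complementarity problem and its smoothing sample average approximation. Luo and Zhang proved that, at a fixed confidence level $\alpha$, accumulation points of stationary points of the approximations are stationary for the model. We prove a finite-sample version that holds for all confidence levels at once.

Suppose that the decision lies in a compact convex subset of $R^n$, that the mapping is smooth, and that the $m$-dimensional random vector has a density bounded above and away from zero on a bounded domain with the cone property. Let $\beta=1-\alpha$, let $\mu<1$ be the smoothing parameter and $N$ the sample size, and put $\tau=t/N$, where $n\ln N\le t\le N$. With probability at least $1-e^{-t}$, every stationary point of the approximation is within $O(r)$ of an $O(r)$-stationary point of the model, where
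$$r^2=\tau\max\{\beta,\tau\}^{1/m-1}+\mu\ln\frac{e}{\max\{\beta,\mu\}}.$$
This tends to zero with $\tau$ and $\mu$, uniformly in $\alpha$. For $\alpha\ge1/2$ and small $\mu$, both terms are sharp up to constants in the worst case, and no method based on the sample can improve the first. Without the condition on the density, the result holds with $r^2=\tau/\beta+\mu\ln(e/\beta)$.

**MSC:** 90C33; 90C15; 65K10

**Keywords:** Second-order cone complementarity problem; Conditional value-at-risk; Sample average approximation; Smoothing function; Stationary point; Convergence rate

## 1 Introduction

For $n\ge2$, let
$$\mathcal K^n=\{(x_1,x_2)\in R\times R^{n-1}\mid \|x_2\|\le x_1\}$$
be the second-order cone. Let $\omega$ be a random vector with law $P$ on a compact set $\Omega\subset R^m$, and let $f:R^n\times\Omega\to R^n$. The stochastic second-order cone complementarity problem (SSOCCP) asks for $x$ with
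$$x\in\mathcal K^n,\qquad f(x,\omega)\in\mathcal K^n,\qquad x^Tf(x,\omega)=0\qquad\text{almost surely}.$$

Such an $x$ seldom exists, so one minimizes a risk measure of a residual instead. Lin et al. [11] used the expectation. Luo and Zhang [12] used the CVaR of the Fischer–Burmeister merit function, and approximated it by sampling and smoothing. Their Theorems 5.1 and 5.2 state that accumulation points of global solutions, and of stationary points, are almost surely global solutions and stationary points of the CVaR model. The level $\alpha$ is fixed there, and no rate is given. Chen and Lin [7] and Meng et al. [13] proved related consistency results. Sun et al. [19] obtained exponential convergence of stationary points for CVaR approximations of chance constraints.

Finite-sample bounds come from more general theories. Write $\beta=1-\alpha$. Davis and Drusvyatskiy [8, Theorem 4.4] bounded the sampling error of Moreau envelope gradients for weakly convex integrands. The CVaR integrand has a Lipschitz constant of order $1/\beta$, so their theorem gives an error of order $\beta^{-1}\sqrt{n/N}$, up to logarithms. Ruan [18] obtained root-$N$ bounds, up to logarithms, for the subdifferentials themselves under a Vapnik–Chervonenkis condition. Tian and Royset showed that such uniform laws fail in general [20] and hold under separability or definability conditions [21].

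For CVaR *values* of bounded losses, the familiar order is $(\beta N)^{-1/2}$ [5, 14, 23]; see [16] for heavy tails. Neither this order nor that of [8] is informative when $\beta N$ stays bounded. The passage to the worst-case problem as $\alpha\to1$ was studied by Anderson et al. [2]. Value bounds for sampled worst-case problems were given by Mohajerin Esfahani et al. [15].

In this paper, we determine how the error of stationary points depends jointly on $N$, $\alpha$ and $\mu$. We work on a compact convex set and take $\tau=n\ln N/N$ for this summary.

- For smooth $f$ and an arbitrary law $P$, the sampling error is $O(\sqrt{\tau/\beta})$. This already implies the stationary-point theorem of [12].
- If, in addition, $P$ has a density bounded above and away from zero on a domain with the cone property, the sampling error is
$$O\Big(\min\big\{\beta^{-\frac{m-1}{2m}}\sqrt\tau,\ \tau^{\frac1{2m}}\big\}\Big).$$
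This is the main result, Theorem 5.2. It needs no relation between $N$ and $\alpha$. For $m=1$ it gives the order $\sqrt\tau$ at every level.
- Under the same conditions, the smoothing error is $O\big(\sqrt{\mu\ln(e/\max\{\beta,\mu\})}\big)$. Theorem 6.1 gives SSOCCPs that attain this order and the preceding one, for $\alpha\ge1/2$ and $\mu\le10^{-4}$.

To our knowledge, the exponent $(m-1)/(2m)$ and its optimality are new. We compare proximal mappings, as in [8]. We also use the standard principle that a variance bound in terms of excess risk yields a fast rate [3]. The new step is Theorem 4.1, which derives such a variance bound from a Sobolev inequality on $\Omega$. It needs no assumption on the distribution of the loss, which may have atoms. Inequalities of Poincaré type have been used in a related way to obtain curvature in semi-discrete optimal transport [10].

We write $Q\varphi=\int\varphi\,dQ$, $\|\varphi\|_\infty=\sup_\Omega|\varphi|$ and $[v]_+=\max\{v,0\}$. The Clarke subdifferential is $\partial$, and $\mathcal N_X$ is the normal cone of a convex set $X$.

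Section 2 collects the assumptions and basic facts. Section 3 describes the model and its approximations, and Section 4 estimates the tail of the loss. Section 5 proves the rates for global solutions and for stationary points. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Preliminaries

The Jordan product associated with $\mathcal K^n$ is $x\circ y=(x^Ty,\ y_1x_2+x_1y_2)$. Its unit element is $\mathbf e=(1,0)$. Every $x$ has a spectral decomposition $x=\lambda_1c_1+\lambda_2c_2$, where $\lambda_{1,2}=x_1\mp\|x_2\|$ and $c_1,c_2$ are orthogonal idempotents with sum $\mathbf e$. Squares, square roots and inverses act on the eigenvalues. The Fischer–Burmeister function and its merit function are
$$\phi_{FB}(x,y)=x+y-\sqrt{x^2+y^2},\qquad \Phi_{FB}(x,y)=\|\phi_{FB}(x,y)\|^2.$$
They vanish exactly at complementary pairs [9], and $\Phi_{FB}$ has a globally Lipschitz gradient [6]. The loss function is
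$$\ell(x,\omega):=\Phi_{FB}(x,f(x,\omega))\ge0 .$$

Fix a nonempty compact convex set $X\subset R^n$, and let $X^+=\{x\mid \operatorname{dist}(x,X)\le1\}$. For the unconstrained problem, take for $X$ a ball containing the points of interest in its interior.

**Assumption A** The loss is measurable in $\omega$ and differentiable in $x$. There is $L\ge1$ such that, for all $x,x'\in X^+$ and $\omega\in\Omega$,
$$\ell(x,\omega)\le L,\qquad\|\nabla_x\ell(x,\omega)\|\le L,\qquad \|\nabla_x\ell(x,\omega)-\nabla_x\ell(x',\omega)\|\le L\|x-x'\|.$$

**Assumption B** For every $x\in X^+$, the function $\ell(x,\cdot)$ is $L$-Lipschitz on $\Omega$. The set $\Omega$ is the closure of a bounded open set $U$ with the cone property, and $P(U)=1$. The law $P$ has a density $\rho$ with $0<\rho_0\le\rho\le\rho_1$ on $U$.

The cone property means that each point of $U$ is the vertex of a finite cone, of fixed size and shape, contained in $U$. Bounded convex open sets and bounded Lipschitz domains have it.

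By [6], Assumption A holds when $f$ and its first two $x$-derivatives are jointly continuous. The first part of Assumption B holds, after increasing $L$, when $f$ is also continuously differentiable in $(x,\omega)$. These are the smoothness conditions used in [12]. The cone property and the lower bound on $\rho$ are additional. The upper bounds below use only Assumptions A and B, so they also cover products of cones.

The letter $C$ denotes constants that depend only on $L$ and $\operatorname{diam}X$ and, under Assumption B, on $m,U,\rho_0,\rho_1$.

**Lemma 2.1** *Under Assumption B, there are $c_0,S>0$ and $p_0\in(0,1]$ with the following properties.*

*(a) $P(\|\omega-\bar\omega\|<r)\ge c_0r^m$ for all $\bar\omega\in\Omega$ and $0<r\le1$.*

*(b) If $\varphi\ge0$ is Lipschitz on $\Omega$ and $P(\varphi>0)\le p\le p_0$, then $P\varphi\le Sp^{1/m}P\|\nabla\varphi\|$.*

*Proof* (a) Choose a point of $U$ within $r/2$ of $\bar\omega$. The part of its cone within distance $r/2$ of the vertex has volume at least a constant times $r^m$.

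(b) The cone property gives the embedding $W^{1,1}(U)\subset L^{m/(m-1)}(U)$, with $L^\infty$ when $m=1$ [1, Theorem 4.12]. Hölder's inequality and the bounds on $\rho$ give
$$P\varphi\le p^{1/m}\|\varphi\|_{L^{m/(m-1)}(P)}\le S'p^{1/m}\big(P\varphi+P\|\nabla\varphi\|\big).$$
Choose $p_0$ with $S'p_0^{1/m}\le1/2$, and set $S=2S'$. □

**Definition 2.1** A Lipschitz function $G$ on $X^+$ is *$L$-weakly convex* if $G+\frac L2\|\cdot\|^2$ is convex. For such $G$, $y\in R^n$ and $x,x'\in X$, put
$$\operatorname{prox}_G(y):=\arg\min_{x\in X}\{G(x)+L\|x-y\|^2\},$$
$$\Gamma_G(x,x'):=G(x)+G(x')-2G\Big(\frac{x+x'}2\Big)+\frac L2\|x-x'\|^2 .$$

The minimizer is unique by strong convexity. For every $y$, the function $G_y=G+L\|\cdot-y\|^2$ satisfies
$$G_y(x)+G_y(x')-2G_y\Big(\frac{x+x'}2\Big)=\Gamma_G(x,x')\ge\frac L4\|x-x'\|^2. \tag{2.1}$$
The point $x'=\operatorname{prox}_G(y)$ is characterized by
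$$2L(y-x')\in\partial G(x')+\mathcal N_X(x'). \tag{2.2}$$
Since $\partial G+\mathcal N_X+L\,\mathrm{Id}$ is monotone, (2.2) with $y=x\in X$ shows that
$$v\in\partial G(x)+\mathcal N_X(x)\quad\Longrightarrow\quad\|x-\operatorname{prox}_G(x)\|\le\|v\|/L. \tag{2.3}$$

## 3 The CVaR model and its approximations

For $\beta=1-\alpha\in(0,1)$, the CVaR model is
$$\min_{x\in X,\ u\in R}\ \Theta_\beta(x,u):=u+\beta^{-1}P[\ell(x,\cdot)-u]_+ . \tag{3.1}$$
Let $P_N$ be the empirical measure of independent samples $\omega^1,\dots,\omega^N$ from $P$. Let $h_\mu(v)=\mu\ln(1+e^{v/\mu})$ for $\mu>0$, and $h_0(v)=[v]_+$. The approximation problem of [12] is
$$\min_{x\in X,\ u\in R}\ \Theta^N_{\beta,\mu}(x,u):=u+\beta^{-1}P_Nh_\mu(\ell(x,\cdot)-u). \tag{3.2}$$
We eliminate $u$ by setting
$$R_\beta(x)=\min_u\Theta_\beta(x,u),\qquad R^N_{\beta,\mu}(x)=\min_u\Theta^N_{\beta,\mu}(x,u),$$
and we omit the index $\mu$ when it is zero. The worst-case objective is $R_0(x)=\sup_\Omega\ell(x,\cdot)$.

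By [17], $\Theta_\beta(x,\cdot)$ is minimized at
$$u_\beta(x)=\min\{u\mid P(\ell(x,\cdot)>u)\le\beta\}\in[0,L].$$
Likewise, $\Theta^N_\beta(x,\cdot)$ is minimized at the corresponding quantile $u^N_\beta(x)$ of $P_N$. For $\mu>0$ the minimizing $u$ is unique and is determined by the first equation in
$$P_N\pi=1,\qquad\nabla R^N_{\beta,\mu}(x)=P_N[\pi\,\nabla_x\ell(x,\cdot)],\qquad\text{where }\pi=\beta^{-1}h_\mu'(\ell(x,\cdot)-u). \tag{3.3}$$
The second equation follows from the implicit function theorem. Thus the zeros of $\nabla\Theta^N_{\beta,\mu}$, which are the stationary points of [12, Definition 5.2], correspond exactly to the zeros of $\nabla R^N_{\beta,\mu}$. The problems in [12] also carry the constraint $u\ge0$. It does not enter the stationarity conditions there, and it is redundant when $\mu=0$ or $\alpha\ge1/2$.

Under Assumption A, the functions $R_\beta$, $R^N_{\beta,\mu}$ and $R_0$ are $L$-Lipschitz and $L$-weakly convex. Indeed, each is a convex nondecreasing functional of $\ell(x,\cdot)$ that commutes with adding constants, and $\ell(x,\omega)+\frac L2\|x\|^2$ is convex in $x$.

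We first estimate the effect of smoothing.

**Lemma 3.1** *For $0<\beta\le\beta'<1$ and $\mu>0$,*
$$R^N_{\beta'}-\mu\ln(1/\beta')\le R^N_{\beta,\mu}-\mu\ln(1/\beta)\le R^N_\beta+\mu .$$

*Proof* We have $h_\mu(v+\mu\ln\beta)=\mu\ln(1+\beta e^{v/\mu})\le[v]_++\mu\beta$. Evaluating (3.2) at $u=u^N_\beta(x)+\mu\ln(1/\beta)$ gives the right inequality.

Let $\theta=\beta/\beta'$. The weighted arithmetic–geometric mean inequality gives $1+e^{v/\mu}\ge(e^{v/\mu}/\theta)^\theta$, so $h_\mu(v)\ge\theta[v-\mu\ln\theta]_+$. Therefore
$$\Theta^N_{\beta,\mu}(x,u)\ge\Theta^N_{\beta'}(x,u+\mu\ln\theta)-\mu\ln\theta .$$
Minimizing over $u$ gives the left inequality. □

We next treat sampling. Until the end of Section 5, let
$$N\ge2,\qquad n\ln N\le t\le N,\qquad\tau=t/N .$$
For $z=(x,u)\in Z:=X\times[0,L+1]$, put $g_z=[\ell(x,\cdot)-u]_+$. Note that $g_z=0$ when $u=L+1$.

**Lemma 3.2** *Under Assumption A, there are a constant $C_0$ and an event $\mathcal G$ of probability at least $1-e^{-t}$ on which the following hold. For all $z,z'\in Z$, the function $\psi=g_z-g_{z'}$ satisfies*
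$$|(P_N-P)\psi|\le\sqrt{C_0\tau P\psi^2}+C_0\tau(\|\psi\|_\infty+\tau). \tag{3.4}$$
*For all $x\in X$ and $\beta\in(0,1)$, the threshold $\hat u=u^N_\beta(x)+\tau$ satisfies*
$$P(\ell(x,\cdot)>\hat u)\le2\beta+5C_0\tau,\qquad\Theta^N_\beta(x,\hat u)\le R^N_\beta(x)+\tau. \tag{3.5}$$

*Proof* We have $\|g_z-g_{z'}\|_\infty\le2L\|z-z'\|$. Hence there is a subset of $Z$ with at most $(CN^2)^{n+1}\le e^{C_1t}$ points whose functions approximate every $g_z$ uniformly within $N^{-2}$.

Bernstein's inequality [4, Theorem 2.10] states that a fixed bounded $\varphi$ satisfies
$$|(P_N-P)\varphi|\le\sqrt{2sP\varphi^2/N}+s\|\varphi\|_\infty/N$$
with probability at least $1-2e^{-s}$. Apply it with $s=(2C_1+2)t$ to all differences from the finite set. The total failure probability is at most $2e^{-2t}\le e^{-t}$. Every $\psi$ is uniformly within $2N^{-2}\le5\tau^2$ of one of these differences. Since $\tau\le1$, (3.4) follows.

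Now let $\psi=g_{(x,\hat u-\tau)}-g_{(x,\hat u)}$. Then $0\le\psi\le\tau$, $P\psi^2\le\tau P\psi$ and $P_N\psi\le\tau\beta$. By (3.4),
$$P\psi\le\tau\beta+\tfrac12P\psi+\tfrac52C_0\tau^2 .$$
Since $\psi=\tau$ where $\ell(x,\cdot)>\hat u$, the first part of (3.5) follows. The second holds because $\Theta^N_\beta$ has slope at most one in $u$. □

## 4 Estimates for the tail of the loss

Under Assumption B, a tail of small probability is also short.

**Lemma 4.1** *Under Assumptions A and B, for all $z=(x,u)\in Z$,*
$$\|g_z\|_\infty\le C\,P(\ell(x,\cdot)>u)^{1/m}. \tag{4.1}$$
*Moreover, for all $\beta\in(0,1)$, the following hold on $X$, the second on the event $\mathcal G$:*
$$0\le R_0-R_\beta\le C\beta^{1/m},\qquad0\le R_0-R^N_\beta\le C\max\{\beta,\tau\}^{1/m}. \tag{4.2}$$

*Proof* The function $g_z$ is positive at all points of $\Omega$ whose distance from a maximizer is less than $\|g_z\|_\infty/L\le1$. Lemma 2.1(a) gives (4.1).

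We have $u_\beta\le R_\beta\le R_0$ and $u^N_\beta\le R^N_\beta\le R_0$. Apply (4.1) at $u_\beta(x)$ and at $\hat u$, and use (3.5) and $\tau\le\tau^{1/m}$. □

The next theorem is the key estimate. It bounds the second moment of $g_z-g_{z'}$ by the convexity gap that the kink of $[\cdot]_+$ creates.

**Theorem 4.1** *Suppose that Assumptions A and B hold. For $z=(x,u)$ and $z'=(x',u')$ in $Z$, put*
$$a=\ell(x,\cdot)-u,\qquad a'=\ell(x',\cdot)-u',\qquad J=[a]_++[a']_+-[a+a']_+ .$$
*If $P(\max\{a,a'\}>0)\le p$, where $0<p\le p_0$, then*
$$P(g_z-g_{z'})^2\le Cp^{1/m}\big(PJ+p\|x-x'\|^2\big). \tag{4.3}$$

*Proof* Put $\Delta=\|x-x'\|$, $b=(a+a')/2$, $k=|a-a'|/2$ and $r=p^{1/(2m)}\le1$. Then
$$|g_z-g_{z'}|=[b+k]_+-[b-k]_+,\qquad J=[k-|b|]_+ .$$

*Step 1. We replace $k$ by a minorant with a small Lipschitz constant.* Fix $\omega,\omega'$ and let $F=\ell(\cdot,\omega)-\ell(\cdot,\omega')$. On $X^+$ we have $|F|\le L\|\omega-\omega'\|$, and $\nabla F$ is $2L$-Lipschitz. For $y\in X$ and a unit vector $v$, Taylor's formula gives
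$$|F(y+rv)-F(y-rv)-2r\nabla F(y)^Tv|\le2Lr^2 .$$
Hence $\|\nabla F\|\le L\|\omega-\omega'\|/r+Lr$ on $X$; this is Landau's interpolation argument. Since $2|k(\omega)-k(\omega')|\le|F(x)-F(x')|$, we get
$$|k(\omega)-k(\omega')|\le M\|\omega-\omega'\|+\frac{L\Delta r}2,\qquad M:=\frac{L\Delta}{2r}.$$
The envelope $\tilde k(\omega)=\min_{\omega'\in\Omega}\{k(\omega')+M\|\omega-\omega'\|\}$ is therefore $M$-Lipschitz and satisfies
$$0\le\tilde k\le k\le\tilde k+L\Delta r/2. \tag{4.4}$$

*Step 2. We apply the Sobolev inequality.* Define
$$\tilde\psi=[b+\tilde k]_+-[b-\tilde k]_+,\qquad\varphi=\tfrac12[b+\tilde k]_+^2+\tfrac12[b-\tilde k]_+^2-[b]_+^2 .$$
Both functions are Lipschitz. Both vanish outside $\{b+k>0\}$, a set of probability at most $p$. From $2[b]_+\le[b+\tilde k]_++[b-\tilde k]_+$ we obtain $\varphi\ge\tilde\psi^2/4$. Almost everywhere in $U$,
$$\nabla\varphi=[\tilde k-|b|]_+\nabla b+\tilde\psi\,\nabla\tilde k .$$
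Since $\tilde k\le k$, it follows that $\|\nabla\varphi\|\le LJ+M\tilde\psi$.

Let $W=P\tilde\psi^2$, so that $P\tilde\psi\le\sqrt{pW}$. Lemma 2.1(b) gives
$$W\le4Sr^2\big(L\,PJ+M\sqrt{pW}\big)\le4SLr^2PJ+\tfrac12W+8S^2r^4M^2p .$$
Thus $W\le8SLr^2PJ+4S^2L^2r^2p\Delta^2$.

*Step 3. We return to $k$.* By (4.4), $0\le|g_z-g_{z'}|-\tilde\psi\le L\Delta r$, and this difference vanishes outside $\{b+k>0\}$. Hence
$$P(g_z-g_{z'})^2\le2W+2L^2r^2p\Delta^2,$$
which proves (4.3). □

Without Assumption B, the function $\Theta_\beta$ may be flat in $u$. We then match the thresholds instead.

**Lemma 4.2** *Under Assumption A, for $(x,u)\in Z$ and $x'\in X$ there is $u'\in[0,L+1]$ such that $|u-u'|\le L\|x-x'\|$ and*
$$P(\ell(x',\cdot)>u')\le\max\{\beta,P(\ell(x,\cdot)>u)\},$$
$$\Theta_\beta(x',u')-R_\beta(x')\le\Theta_\beta(x,u)-R_\beta(x).$$

*Proof* Let $\delta=L\|x-x'\|$ and $u^*=u_\beta(x')$. Let $u'$ be the projection of $u^*$ onto $[u-\delta,u+\delta]$. It lies between $u$ and $u^*$. Either $u'\ge u^*$ or $u'=u+\delta$, and each alternative gives the probability bound.

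The right derivative of $\Theta_\beta(x,\cdot)$ at $v$ is $\Theta_\beta'(x,v)=1-\beta^{-1}P(\ell(x,\cdot)>v)$. Hence
$$\Theta'_\beta(x,v-\delta)\le\Theta'_\beta(x',v)\le\Theta'_\beta(x,v+\delta).$$
If $u'=u^*$, the last claim is trivial. If $u'=u-\delta>u^*$, integrate the right inequality over $[u^*,u']$. This gives
$$\Theta_\beta(x',u')-R_\beta(x')\le\Theta_\beta(x,u)-\Theta_\beta(x,u^*+\delta)\le\Theta_\beta(x,u)-R_\beta(x).$$
If $u'=u+\delta<u^*$, integrating the left inequality over $[u',u^*]$ gives the same chain with $u^*-\delta$ in place of $u^*+\delta$. □

## 5 Convergence analysis

Let $\beta\in(0,1)$, $\mu\in[0,1)$ and $\bar\beta=\max\{\beta,\tau\}$. We treat two cases together, with the following error terms.

| | $E$ | $V$ | $H$ |
|---|---|---|---|
| Case I: Assumption A | $\tau/\beta$ | $\sqrt{\tau/\beta}$ | $\mu\ln(e/\beta)$ |
| Case II: Assumptions A and B | $\tau\bar\beta^{1/m-1}$ | $\sqrt\tau\,\bar\beta^{1/m-1/2}$ | $\mu\ln(e/\max\{\beta,\mu\})$ |

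The event $\mathcal G$ does not depend on $\beta$ or $\mu$. On it,
$$\beta<\tau\quad\Longrightarrow\quad\sup_X|R^N_\beta-R_\beta|\le C\min\{E,V\}. \tag{5.1}$$
In Case I this holds because $E,V\ge1$. In Case II it follows from (4.2), since then $E=V=\tau^{1/m}$.

**Lemma 5.1** *In either case, on $\mathcal G$, the oscillation of $R^N_{\beta,\mu}-R^N_\beta$ over $X$ is at most $C(H+\min\{E,V\})$.*

*Proof* Let $\mu>0$. Lemma 3.1 with $\beta'=\beta$ bounds the oscillation by $\mu\ln(e/\beta)$. This settles Case I. It also settles Case II when $\beta\ge\mu^m$, because then $\mu\ln(e/\beta)\le mH$.

If $\beta<\mu^m$, take $\beta'=\mu^m$. By Lemma 3.1 and (4.2), the oscillation is at most
$$\mu+m\mu\ln(1/\mu)+\sup_X(R^N_\beta-R^N_{\beta'})\le mH+C\max\{\mu,\tau^{1/m}\}.$$
We have $\mu\le H$. If $\tau^{1/m}>\mu$, then $\beta<\tau$ and $\tau^{1/m}=E=V$. □

We begin with global solutions. In Case I with $\mu=0$, the next theorem has the known order recalled in Section 1.

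**Theorem 5.1** *In either case, the following holds with probability at least $1-e^{-t}$. For all $\beta\in(0,1)$ and $\mu\in[0,1)$, every global solution $(\hat x,u)$ of (3.2) satisfies*
$$R_\beta(\hat x)-\min_XR_\beta\le C(V+H).$$

*Proof* We work on $\mathcal G$. By Lemma 5.1, it suffices to show $|R^N_\beta-R_\beta|\le CV$ on $X$. By (5.1), we may assume $\beta\ge\tau$. Let $w=1$ in Case I and $w=\beta^{1/m}$ in Case II. Then $\tau\le\beta\le w$ and $V=w\sqrt{\tau/\beta}\ge\tau$.

Let $z=(x,u^N_\beta(x)+\tau)$ and $z'=(x,u_\beta(x))$. By (3.5), the functions $g_z$ and $g_{z'}$ vanish outside a set of probability at most $C\beta$. They are bounded by $Cw$, using (4.1) in Case II. So (3.4) gives $|\Theta^N_\beta-\Theta_\beta|\le CV$ at $z$ and $z'$. Hence
$$R^N_\beta(x)\le\Theta^N_\beta(z')\le R_\beta(x)+CV,\qquad R_\beta(x)\le\Theta_\beta(z)\le R^N_\beta(x)+\tau+CV.\qquad\square$$

This bound on values would give only $\sqrt V$ for stationary points, which decays like $\tau^{1/4}$ at a fixed level. To do better, we estimate increments.

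**Lemma 5.2** *In either case, on $\mathcal G$, the function $D=R^N_\beta-R_\beta$ satisfies*
$$D(x')-D(x)\le\tfrac12\Gamma_{R_\beta}(x,x')+CE\qquad\text{for all }x,x'\in X .$$

*Proof* By (5.1), we may assume $\beta\ge\tau$. Write $\Gamma=\Gamma_{R_\beta}(x,x')$, $\Delta=\|x-x'\|$ and $C_2=2+5C_0$. Let
$$u=u^N_\beta(x)+\tau,\qquad z=(x,u),\qquad\sigma=\Theta_\beta(z)-R_\beta(x)\ge0 .$$
By (3.5), $P(g_z>0)\le C_2\beta$.

For any $z'=(x',u')\in Z$, put $\sigma'=\Theta_\beta(z')-R_\beta(x')$ and $\psi=g_z-g_{z'}$. We have $R^N_\beta(x')\le\Theta^N_\beta(z')$ and $R^N_\beta(x)\ge\Theta^N_\beta(z)-\tau$. Therefore
$$D(x')-D(x)\le\beta^{-1}(P-P_N)\psi+\sigma'-\sigma+\tau. \tag{5.2}$$

*Case I.* Choose $u'$ by Lemma 4.2. Then $\sigma'\le\sigma$, $\|\psi\|_\infty\le2L\Delta$ and $P(\psi\ne0)\le2C_2\beta$. By (3.4), (5.2) and $\tau\le\beta$,
$$D(x')-D(x)\le C\big(\Delta\sqrt{\tau/\beta}+\tau/\beta\big)\le\frac L8\Delta^2+C\frac\tau\beta .$$
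The claim follows from (2.1).

*Case II.* Let $p=(C_2+1)\beta$. If $p>p_0$, then $\tau/\beta\le CE$ and Case I applies. So let $p\le p_0$. Choose $u'=u_\beta(x')$, so that $\sigma'=0$, and define $a,a',J$ as in Theorem 4.1. Put
$$\bar x=\frac{x+x'}2,\qquad\bar u=\frac{u+u'}2+\frac L8\Delta^2 .$$
Weak convexity of $\ell(\cdot,\omega)$ gives $\ell(\bar x,\cdot)-\bar u\le(a+a')/2$. Consequently,
$$2R_\beta(\bar x)\le2\Theta_\beta(\bar x,\bar u)\le\Theta_\beta(z)+\Theta_\beta(z')-\beta^{-1}PJ+\frac L4\Delta^2 .$$
After rearranging, this reads
$$\beta^{-1}PJ+\frac L4\Delta^2\le\Gamma+\sigma .$$
Theorem 4.1 and (4.1) now give
$$P\psi^2\le C\beta^{1+1/m}(\Gamma+\sigma),\qquad\|\psi\|_\infty\le C\beta^{1/m}.$$
Insert these bounds in (3.4). Since $\tau\le\beta^{1/m}$ and $E=\tau\beta^{1/m-1}\ge\tau$, we obtain
$$\beta^{-1}(P-P_N)\psi+\tau\le C\sqrt{E(\Gamma+\sigma)}+CE\le\tfrac12(\Gamma+\sigma)+CE .$$
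Together with (5.2) and $\sigma\ge0$, this proves the lemma. □

The function $R_\beta$ may have kinks, so its subgradients need not be small near a stationary point. As in [8], we therefore measure stationarity through the graph of the subdifferential.

**Definition 5.1** A point $x\in X$ is *$\varepsilon$-stationary* for $G$ if $\operatorname{dist}(0,\partial G(x)+\mathcal N_X(x))\le\varepsilon$. It is *stationary* if this holds with $\varepsilon=0$. The *stationarity error* of $x$ in model (3.1) is
$$d_\beta(x):=\inf\big\{\|x-x'\|+\|v\|\ \big|\ x'\in X,\ v\in\partial R_\beta(x')+\mathcal N_X(x')\big\}.$$

**Theorem 5.2** *Let $N\ge2$, $n\ln N\le t\le N$ and $\tau=t/N$. In either case, the following holds with probability at least $1-e^{-t}$, simultaneously for all $\beta\in(0,1)$, $\mu\in[0,1)$ and $\varepsilon\ge0$:*
$$\sup_{y\in R^n}\big\|\operatorname{prox}_{R^N_{\beta,\mu}}(y)-\operatorname{prox}_{R_\beta}(y)\big\|\le C\big(\sqrt E+\sqrt H\big), \tag{5.3}$$
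*and every $\varepsilon$-stationary point $\hat x$ of $R^N_{\beta,\mu}$ satisfies $d_\beta(\hat x)\le C(\sqrt E+\sqrt H+\varepsilon)$. In particular, under Assumptions A and B,*
$$d_\beta(\hat x)\le C\left(\sqrt\tau\,\max\{\beta,\tau\}^{-\frac{m-1}{2m}}+\sqrt{\mu\ln\frac e{\max\{\beta,\mu\}}}+\varepsilon\right). \tag{5.4}$$

*Proof* We work on $\mathcal G$. Fix $y$, and put
$$x=\operatorname{prox}_{R^N_{\beta,\mu}}(y),\qquad x'=\operatorname{prox}_{R_\beta}(y),\qquad G_y=R_\beta+L\|\cdot-y\|^2,\qquad D_\mu=R^N_{\beta,\mu}-R_\beta .$$
On $X$, the point $x'$ minimizes $G_y$ and the point $x$ minimizes $G_y+D_\mu$. By (2.1) and Lemmas 5.1 and 5.2,
$$\Gamma_{R_\beta}(x,x')\le G_y(x)-G_y(x')\le D_\mu(x')-D_\mu(x)\le\tfrac12\Gamma_{R_\beta}(x,x')+C(E+H).$$
Hence $\frac L4\|x-x'\|^2\le\Gamma_{R_\beta}(x,x')\le2C(E+H)$, which is (5.3).

If $\hat x$ is $\varepsilon$-stationary, then (2.3) and (5.3) give
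$$\|\hat x-\operatorname{prox}_{R_\beta}(\hat x)\|\le\varepsilon/L+C\big(\sqrt E+\sqrt H\big). \tag{5.5}$$
By (2.2), $d_\beta(\hat x)$ is at most $1+2L$ times the left side of (5.5). □

**Corollary 5.1** *Suppose that Assumption A holds and that the samples are initial segments of one independent sequence with law $P$. With probability one, the following holds for all sequences $N_k\to\infty$, $\mu_k\to0$, $\varepsilon_k\to0$ and $\beta_k\to\beta_*\in[0,1)$, and all $\varepsilon_k$-stationary points $x^k$ of $R^{N_k}_{\beta_k,\mu_k}$.*

*(a) If $\beta_*>0$, every accumulation point of $\{x^k\}$ is stationary for $R_{\beta_*}$.*

*(b) If Assumption B also holds, the same is true for $\beta_*=0$. Moreover, for any $\beta_*$ and all large $k$,*
$$d_{\beta_k}(x^k)\le C\Big(\big(n\ln N_k/N_k\big)^{1/(2m)}+\sqrt{\mu_k\ln(e/\mu_k)}+\varepsilon_k\Big).$$

*Proof* Take $t=2n\ln N$. By the Borel–Cantelli lemma, $\mathcal G$ almost surely occurs for all large $N$. The bound in (b) then follows from (5.4).

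In both parts, (5.5) shows that $y^k=\operatorname{prox}_{R_{\beta_k}}(x^k)$ satisfies $y^k-x^k\to0$. Also $R_{\beta_k}\to R_{\beta_*}$ uniformly on $X$. This follows from $|R_\beta-R_{\beta'}|\le L|1/\beta-1/\beta'|$ if $\beta_*>0$, and from (4.2) if $\beta_*=0$. Let $\bar x$ be an accumulation point. Passing to the limit in the minimizing property of $y^k$ gives
$$R_{\beta_*}(\bar x)\le R_{\beta_*}(x)+L\|x-\bar x\|^2\qquad(x\in X). \tag{5.6}$$
By (2.2), $\bar x$ is stationary. □

*Remark 5.1* Part (a) contains [12, Theorem 5.2]. Fix $\beta$, and suppose that zeros $(x^k,u^k)$ of $\nabla\Theta^{N_k}_{\beta,\mu_k}$ converge to $(\bar x,\bar u)$. The corollary holds simultaneously for the countably many balls $X$ centered at the origin with integer radius. Choose one with $\bar x$ in its interior.

By (3.4) and $0\le h_\mu-h_0\le\mu\ln2$, the functions $\Theta^{N_k}_{\beta,\mu_k}(x^k,\cdot)$ converge uniformly to $\Theta_\beta(\bar x,\cdot)$. Hence $\bar u$ minimizes the latter. By (5.6), $(\bar x,\bar u)$ locally minimizes $\Theta_\beta(x,u)+L\|x-\bar x\|^2$, so $0\in\partial\Theta_\beta(\bar x,\bar u)$.

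## 6 The sharpness of the rate

In this section, $X$ is the closed unit ball and $\Omega=[0,1]^m$. We first show that a prescribed loss can be realized by an SSOCCP.

**Lemma 6.1** *Let $\ell^*\ge25$ on $\{\|x\|\le3\}\times\Omega$, and put $\sigma=\sqrt{\ell^*}$. Let $\chi$ be smooth, equal to one near $X^+$, and supported in $\{\|x\|<3\}$. Then*
$$f(x,\omega)=\chi(x)\Big(-\sigma\mathbf e+\frac{\sigma^2}2(x+\sigma\mathbf e)^{-1}\Big)$$
*is as smooth as $\ell^*$, and $\Phi_{FB}(x,f(x,\omega))=\ell^*(x,\omega)$ for $x$ near $X^+$.*

*Proof* Since $\sigma\ge5>3\sqrt2$, the eigenvalues $a_i$ of $x+\sigma\mathbf e$ are positive for $\|x\|\le3$. So the inverse exists and is a smooth function of $(x,\sigma)$.

Let $b_i=\sigma^2/(2a_i)$. Where $\chi=1$, the vectors $x$ and $f$ have eigenvalues $a_i-\sigma$ and $b_i-\sigma$ with the same idempotents. From $2a_ib_i=\sigma^2$ we get
$$(a_i-\sigma)^2+(b_i-\sigma)^2=(a_i+b_i-\sigma)^2,\qquad a_i+b_i\ge\sqrt2\,\sigma>\sigma .$$
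Thus $\phi_{FB}(x,f)=-\sigma\mathbf e$. □

Let $\mathcal C$ be the class of instances $(f,\rho)$ that satisfy Assumptions A and B with a sufficiently large $L=L(m)$, have a continuous density $\rho\in[1/2,3/2]$, and have $\ell(\cdot,\omega)-\frac12\|\cdot\|^2$ convex on $X^+$. For these instances, $R_\beta$ and $R^N_{\beta,\mu}$ each have a unique stationary point on $X$. If $x^*$ is that of $R_\beta$, strong monotonicity gives $\|v\|\ge\|x'-x^*\|$ in Definition 5.1. Hence
$$d_\beta(x)\ge\|x-x^*\|. \tag{6.1}$$
By a *method* we mean a measurable, possibly randomized, rule that computes a point $\hat x$ from the data $(\omega^i,f(\cdot,\omega^i))_{i\le N}$.

**Theorem 6.1** *Let $0<\beta\le1/2$, $\ln2\le t\le N$ and $\tau=t/N$. Let $E$ and $H$ be as in Case II. There is $c>0$, depending only on $m$, such that the following hold.*

*(a) For every method, there is an instance in $\mathcal C$ for which $d_\beta(\hat x)\ge c\sqrt E$ with probability at least $e^{-t}/4$.*

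*(b) For $0<\mu\le10^{-4}$, there is an instance in $\mathcal C$ for which the stationary point $\hat x$ of $R^N_{\beta,\mu}$ satisfies $d_\beta(\hat x)\ge c\sqrt H$ with probability at least $1/8$.*

Since $1/8\ge e^{-t}/4$, one of these instances attains (5.4) with $\varepsilon=0$, up to a constant, with probability at least $e^{-t}/4$.

*Proof* By Lemma 6.1, it suffices to specify the losses. Constants in this proof depend only on $m$.

(a) We use Le Cam's two-point argument. Suppose that two instances have minimizers whose first coordinates differ by at least $2\xi$, and let $Q_\pm$ be the laws of the data. By (6.1), every method has $d_\beta(\hat x)\ge\xi$ on one of the instances with probability at least $\frac12\int\min\{dQ_+,dQ_-\}$. We also use the bound [22, Lemma 2.6]
$$\int\min\{dQ_+,dQ_-\}\ge\tfrac12e^{-\mathrm{KL}(Q_+,Q_-)},$$
where KL is the Kullback–Leibler divergence.

Let $P_0$ be the uniform law on $\Omega$, and let $T=\omega_1+\dots+\omega_m-m/2$. Under $P_0$, the variable $T$ is symmetric. Its density at distance $r$ from an endpoint of $[-m/2,m/2]$ is at most $\min\{1,r^{m-1}\}$. Also $P_0(|T|\ge m/2-r)\ge(r/m)^m$ for $0\le r\le m/2$. We distinguish two ranges of $\beta$, using a constant $c_*\in(0,1]$ that is fixed in the first.

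*The range $\beta<c_*\tau$.* Let $w=(\tau/4)^{1/m}\le m/2$ and $b(v)=[v-m/2+w]_+^2/w$. Use the law $P_0$ and the losses
$$\ell_\pm=27+\tfrac12\|x\|^2+(T+\sqrt w\,x_1)^2+b(\pm T).$$
Since $0\le b'\le2$ on $[-m/2,m/2]$, both instances belong to $\mathcal C$. They coincide unless $|T|>m/2-w$, an event of probability at most $2w^m=\tau/2$. Thus
$$\int\min\{dQ_+,dQ_-\}\ge(1-\tau/2)^N\ge e^{-t}.$$

The minimizers have $x_2=0$. The loss $\ell_+$ is convex in $T$, so its maximum is attained at $T=\pm m/2$. At $x=\sqrt w\,y\,\mathbf e$ this gives
$$R_0=27+m^2/4+wB(y),\qquad B(y)=(\tfrac12+w)y^2+\max\{1+my,-my\}.$$
We have $B(-1/(2m))\le7/8$, while $B(y)\ge15/16$ for $y\ge-1/(16m)$. By (4.2), we can fix $c_*$ so that $0\le R_0-R_\beta\le w/32$ throughout this range. The minimizer of $R_\beta$ for $\ell_+$ then has $x_1\le-\sqrt w/(16m)$. The minimizer for $\ell_-$ is its reflection. Since $E=\tau^{1/m}$ here, the claim follows.

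*The range $\beta\ge c_*\tau$.* Let $w=\beta^{1/m}$, and use the single loss
$$\ell=27+\tfrac12\|x\|^2+(T+\sqrt w\,x_1)^2 .$$
Define $q$ by $P_0(|T|\ge q)=\beta$. The bounds on the law of $T$ give $q\ge1/4$ and $m/2-q\le mw$. Choose a continuous odd function $\zeta$ that vanishes on $[-q,q]$, takes values in $[0,1]$ on $R_+$, and satisfies $P_0|\zeta(T)|\ge\beta/2$. Let $P_\pm$ have the densities
$$\rho_\pm=1\pm\theta\zeta(T),\qquad\theta=\sqrt{\tau/(8\bar\beta)}<1/2 .$$
Bounding KL by the $\chi^2$ divergence gives $\mathrm{KL}(Q_+,Q_-)\le8N\theta^2\beta\le t$.

Let $\Psi(v)$ be the CVaR of $(T+v)^2$ under $P_+$. Choose $q_v$ so that $A_v=\{|T+v|\ge q_v\}$ has $P_+$-probability $\beta$. For every $v'$ we have $\Psi(v')\ge\beta^{-1}P_+[(T+v')^2\mathbf 1_{A_v}]$, with equality at $v'=v$. So
$$j(v)=2\beta^{-1}P_+[(T+v)\mathbf 1_{A_v}]$$
is a subgradient of the convex function $\Psi$ at $v$. The variable $|T|$ has the same law under $P_+$ and $P_0$. Hence $q_0=q$ and
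$$j(0)=2\theta\beta^{-1}P_0[T\zeta(T)]\ge\theta q\ge\theta/4 .$$

Next, $|q_v-q|\le|v|$, so $A_v$ and $A_0$ differ only where $\big||T|-q\big|\le2|v|$. For $|v|\le w$, this set has probability at most $C|v|w^{m-1}$. Therefore
$$|j(v)-j(0)|\le2|v|+C\beta^{-1}|v|w^{m-1}\le C_3|v|/w .$$
Let $\kappa=1/(8+8C_3)$. At $x_1=-\kappa\theta\sqrt w$, the function $x_1^2/2+\Psi(\sqrt w\,x_1)$ has the subgradient
$$x_1+\sqrt w\,j(\sqrt w\,x_1)\ge\theta\sqrt w\,\big(\tfrac14-\kappa-C_3\kappa\big)>0 .$$
Thus the minimizer under $P_+$ has $x_1\le-\kappa\theta\sqrt w$. The minimizer under $P_-$ is its reflection. Since $\beta\ge c_*\bar\beta$, we have $\theta^2w\ge c_*^{1/m}E/8$. This proves (a).

(b) Let $p=\beta+\mu^{1/4}$ and $s^2=\frac\mu3\ln(1/p)$. From $p\le\min\{0.6,\,2\max\{\beta,\mu\}^{1/4}\}$ we get $H\le Cs^2$. From $p\ge\mu^{1/4}$ we get $s\le\mu^{1/4}$.

Choose a smooth $\gamma:[0,1]\to[0,1]$ with $\gamma=1$ on $[0,\beta]$, $\gamma=0$ on $[p,1]$, and $|\gamma'|\le2\mu^{-1/4}$. Use the law $P_0$ and the loss
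$$\ell=27+\tfrac12\|x\|^2+s(s+x_1)\gamma(\omega_1).$$
Since $s|\gamma'|\le2$, this instance belongs to $\mathcal C$. Averaging over $\{\omega_1\le\beta\}$ gives
$$R_\beta(x)\ge27+\tfrac12\|x\|^2+s(s+x_1).$$
Equality holds at $-s\mathbf e$, which minimizes the right side. Hence $x^*=-s\mathbf e$.

By (3.3), $\nabla R^N_{\beta,\mu}(x)=x+sP_N[\pi\gamma]\,\mathbf e$, with $0\le P_N[\pi\gamma]\le1$. On the unit sphere this gradient has positive inner product with $x$. So $\hat x$ is an interior point, and $\hat x=-sP_N[\pi\gamma]\,\mathbf e$.

At this point the sampled losses differ by at most $s^2$. We have $h_\mu'(v+\delta)\le e^{\delta/\mu}h'_\mu(v)$ for $\delta\ge0$, and $\min_i\pi(\omega^i)\le1$. It follows that $\pi(\omega^i)\le e^{s^2/\mu}=p^{-1/3}$ for all $i$.

By Markov's inequality, $P_N\gamma\le p^{2/3}$ with probability at least $1-p^{1/3}\ge1/8$. On this event,
$$\|\hat x-x^*\|\ge s(1-p^{1/3})\ge s/8 ,$$
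and (6.1) completes the proof. □

*Remark 6.1* The lower bound on the density cannot be dropped from (5.4). Let $\beta\le1/2$, and let $\gamma$ be smooth with values in $[0,1]$, equal to one on $[0,1/3]$ and to zero on $[2/3,1]$. Take
$$\ell=27+\tfrac12\|x\|^2+(1+x_1)\gamma(\omega_1).$$
Fix two continuous densities, supported in $\{\omega_1\le1/3\}$ and $\{\omega_1\ge2/3\}$. Mix them, giving the first the weight $\beta(1\pm\theta)/2$, with $\theta$ as above. On $X$,
$$R_\beta(x)=27+\tfrac12\|x\|^2+\tfrac12(1\pm\theta)(1+x_1),$$
so the two minimizers differ by $\theta$. Again $\mathrm{KL}(Q_+,Q_-)\le8N\theta^2\beta\le t$. Every method therefore has error at least $c\min\{1,\sqrt{\tau/\beta}\}$ on one of these instances, with probability at least $e^{-t}/4$. Thus the sampling term of Case I is also sharp for $\tau\le\beta\le1/2$.

## 7 Conclusions

We have replaced the fixed-level consistency theorems of [12] by finite-sample bounds on compact convex sets, valid for all confidence levels and all $\mu\in[0,1)$ at once. Under smoothness alone, the sampling error of stationary points is $O(\sqrt{\tau/\beta})$. Under Assumption B as well, it falls to $O(\sqrt\tau\max\{\beta,\tau\}^{-(m-1)/(2m)})$. Consistency then holds however fast $\alpha$ tends to one.

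The lower bounds match (5.4) for $\alpha\ge1/2$, $\mu\le10^{-4}$ and failure probabilities $e^{-t}$ with $n\ln N\le t\le N$. We have not determined whether the factor $n\ln N$ is needed at a fixed failure probability, or how the best constants depend on $m$.
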